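# Learning Policies of Small Eluder Dimension without a Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning with $A$ actions and horizon $H$, where the learner knows only that the optimal policy lies in a class of small eluder dimension and has an action gap $\Delta$. Polynomially many samples are known to suffice with a simulator, or when the system is deterministic. We resolve the remaining case, in which the dynamics are stochastic and every episode starts from the initial distribution. We first prove a superpolynomial lower bound, which holds even with two actions. We then give an algorithm that matches it. Up to polynomial factors, both bounds have the form $\exp\sqrt{2H\ln A\,\ln(c/\Delta)}$, and they differ only in the absolute constant $c$. Here returns are scaled to $[0,1]$, and the lower bound covers gaps up to about $H^{-1/2}$. In particular, with two actions, per-step rewards in $[0,1]$, a constant gap and polynomial eluder dimension, the minimax number of episodes is $2^{(1+o(1))\sqrt{2H\log_2H}}$.

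## 1 Introduction

*Policy learning* is a basic approach to reinforcement learning (RL) in large state spaces. The learner is given a class $\Pi$ that contains an optimal policy, and has no model of the transitions or the value functions. It can always find a good policy by evaluating each member of $\Pi$, or by reweighting about $A^H\log|\Pi|$ uniformly random trajectories [6]. Both methods are exponentially expensive, so one looks for properties of $\Pi$ that allow faster exploration.

Mou, Wen and Chen [12] proposed the *eluder dimension* $\dim_E(\Pi)$ of the policy class as such a property. If optimal actions have a gap $\Delta$ and a simulator can restart the process from any state, they find an $\varepsilon$-optimal policy with $\tilde O(H\dim_E(\Pi)(\Delta^{-2}+\varepsilon^{-1}))$ samples. For deterministic systems they obtain polynomial regret without a simulator.

Both results rely on returning to a state at which the candidate policies disagree. In the standard online model (Fig. 1), such a state may never appear again. To our knowledge, it has remained open whether a small eluder dimension and a gap give a polynomial guarantee in this model, or even one that is subexponential in $H$.

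> **Parameters.** Policy class $\Pi$ and gap $\Delta$ (known). Transitions, rewards and $\pi^*\in\Pi$ (unknown).
>
> **In each episode**, the learner:
> - receives $s_1$ from the initial distribution;
> - for $h=1,\dots,H$, chooses $a_h$ and observes the reward and the next state.
>
> *Figure 1: Online policy learning. Resets are not available.*

Write
$$\Psi(x):=\exp\sqrt{2H\,\ln A\,\ln x}.$$
We make three contributions.

**1.** In Sec. 3 we construct a class of eluder dimension $\mathrm{poly}(A,H)$ on which every learner needs $\Psi(1/(8\Delta))$ episodes, up to polynomial factors (Thm. 1). The simulator in [12] therefore cannot be removed. A variant of the construction shows that even for linear functions over $\mathbb F_2$, trying every policy can be essentially optimal (Thm. 2).

**2.** In Sec. 4 we give an algorithm, `Elim-Esc` (Alg. 1), for an arbitrary class. With high probability it plays optimally in all but $\Psi(4/\Delta)$ episodes, up to polynomial factors, however long it runs (Thm. 3). The eluder dimension enters only the polynomial factor.

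**3.** The two bounds determine the exponent of the minimax sample complexity, including its leading constant (Cor. 4).

**Related Works.** The eluder dimension was introduced for reward classes by Russo and Van Roy [13]. Versions for policy classes are due to Mou et al. [12] and Foster et al. [3], and their combinatorics is studied in [11]. The lower bound in [12] is linear in the Littlestone dimension, so it does not separate online access from simulator access.

Another line of work studies policy learning through the spanning capacity of the class [4, 16], or through coverage and stronger access to the environment [9]. The closest rate we know is due to Li [10]. He proves a horizon dependence of $\exp(\Theta(\sqrt H))$ for realizable policy classes when the learner can reset to an exploratory distribution with bounded pushforward concentrability. We assume neither resets nor coverage.

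For linear $Q^*$ with a gap, Wang, Wang and Kakade [14] separate online RL from RL with a simulator, using exponentially many actions. We borrow their idea of ending episodes at random, which makes informative states rare while preserving the gap. Exponents of order $\sqrt H$, obtained by cutting the horizon into blocks, also occur for linear value functions [5, 15]. Our construction further uses combination locks, a standard source of lower bounds (e.g. [8]), and a randomly drawn policy class, as in [4].

Our algorithm builds on disagreement regions [1], importance weighting [6], the explore-or-exploit alternative of Kearns and Singh [7], and recursion into later uncertain states [2, 12]. The new step is a pairwise test with the following property: if two policies disagree and both pass, one of them leads to another uncertain state much later in the episode.

## 2 Problem Formulation

**Notations.** Let $[n]=\{1,\dots,n\}$, and let $\mathbf 1$ denote an indicator. The action set is $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$. For policies $\pi,\pi'$, put $\mathrm{Dis}(\pi,\pi')=\{s:\pi(s)\ne\pi'(s)\}$.

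**Setup.** The state space $S$ is countable and is partitioned into layers $S_1,\dots,S_H$. An episode starts at a random state of $S_1$. Given the current state and action, the reward and the next state are drawn from an unknown joint law. Rewards are nonnegative and sum to at most $1$ along any trajectory. We write $V^\pi$, $V^*$ and $Q^*$ for the usual value functions.

The learner knows a class $\Pi\subseteq\mathcal A^S$ and a number $\Delta\in(0,1]$. Following [12], we call the MDP a *$(\Pi,\Delta)$-instance* if some $\pi^*\in\Pi$ is optimal at every state and
$$Q^*(s,\pi(s))\le V^*(s)-\Delta\qquad\text{for all }\pi\in\Pi,\ s\in\mathrm{Dis}(\pi,\pi^*).\tag{1}$$

We use two versions of the eluder dimension.

- $d(\Pi)$ is the largest $n$ for which there are states $s_1,\dots,s_n$ and policies $\pi_0,\dots,\pi_n\in\Pi$ such that, for each $i\in[n]$, $\pi_i$ agrees with $\pi_0$ at $s_1,\dots,s_{i-1}$ and differs from it at $s_i$ (cf. [3, 11]).
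- A pair $(\pi,\pi')$ *separates* a triple $(s,a,a')$ with $a\ne a'$ if $\pi(s)=a$ and $\pi'(s)=a'$. Then $\dim_E(\Pi)$ is the greatest length of a sequence of triples, each separated by a pair from $\Pi$ that separates no earlier triple [12].

The triples $(s_i,\pi_0(s_i),\pi_i(s_i))$ show that $d(\Pi)\le\dim_E(\Pi)$. Our upper bound uses the smaller quantity and our main lower bound controls the larger one, so both apply to either definition. We also have $|\Pi|\le A^{d(\Pi)}$ (Lem. 9).

**Objective.** A learner is *$(\varepsilon,\delta)$-PAC with $n$ episodes* if, on every $(\Pi,\Delta)$-instance, it plays at most $n$ episodes and with probability at least $1-\delta$ returns a policy $\hat\pi$ with $\mathbb E[V^*(s_1)-V^{\hat\pi}(s_1)]\le\varepsilon$. The policy $\hat\pi$ need not belong to $\Pi$. We count episodes and place no limit on computation.

## 3 Lower Bound

We begin by showing that the problem has no polynomial solution.

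**Theorem 1 (Lower bound for online policy learning).** *Let $\Delta\le1/40$ and $\Delta^2H\ln(1/\Delta)\le10^{-4}$. There is a class $\Pi$ with $\dim_E(\Pi)=O(A^6H^6\ln^2(AH))$ such that any learner that is $(\frac12,\frac12)$-PAC with $n$ episodes satisfies*
$$n+1\ \ge\ \frac{\Delta^{3/2}}{AH}\,\Psi\Big(\frac1{8\Delta}\Big).$$

**Proof (sketch).** We cut the horizon into $m$ blocks. Each block is a lock that pays a large prize if all its actions agree with $\pi^*$. After a failed attempt, the episode continues to the next block only with probability $p=8\Delta$.

Condition (1) must also hold after a mistake. A small visible payment for action $0$ achieves this, provided that $\pi^*$ plays $0$ there. But policies that always play $0$ after leaving their own lock combination can have exponential eluder dimension. We therefore give each policy a sparse random set of *marked* states, at which it plays random actions. This makes the dimension polynomial.

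A correct action at the last marked state of a block is rewarded by raising the prize in the *next* lock. This changes $Q^*$ by about $p/2$, and the change cannot be seen until that lock is opened.

Block $i$ is reached with probability $p^{i-1}$. A length of $(m-i+1)\log_A(1/p)$ thus suffices to make the chance of opening it $O(p^m)$. These lengths sum to about $\frac{m^2}2\log_A(1/p)$. Setting the sum equal to $H$ gives $p^{-m}\approx\Psi(1/p)$. Appendix A contains the complete argument. $\square$

The class in Thm. 1 is random. A simpler version of the construction applies to linear functions over $\mathbb F_2$, one of the examples in [12].

**Theorem 2 (Lower bound for linear policies).** *Let $\lambda\ge2$ and $m\ge1$ be integers, and put $D=\lambda m$. Let $A=2$, $H\ge\lambda m(m+1)/2$ and $\Delta\le2^{-\lambda}/(2D)$. There is a feature map $\phi:S\to\mathbb F_2^D$ such that, for $\Pi=\{s\mapsto\langle\theta,\phi(s)\rangle:\theta\in\mathbb F_2^D\}$, any learner that is $(\frac12,\frac12)$-PAC with $n$ episodes satisfies $n+1\ge2^D/(12m)$. This class has $d(\Pi)\le D$.*

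**Remark 1 (Role of the simulator).** The instances of Thm. 1 can be solved with polynomially many simulator calls [12]. A simulator can start in the last block, where the reward for marked states can no longer be deferred. An online learner almost never gets there.

**Remark 2 (Range of the gap).** Thm. 1 covers gaps up to order $(H\ln H)^{-1/2}$. This includes the usual setting of per-step rewards in $[0,1]$ and a constant gap, where $\Delta$ is of order $1/H$ after scaling. For larger $\Delta\le1/40$, one can use only the first $\lfloor10^{-4}/(\Delta^2\ln(1/\Delta))\rfloor$ steps. This gives a lower bound of $\exp(\Omega(1/\Delta))$ up to polynomial factors. We do not claim tightness in that range.

## 4 `Elim-Esc`: A Fixed-Confidence Algorithm

We now give an algorithm that attains the rate of Thm. 1 for every class.

**Main ideas.** The algorithm works in phases. During a phase it keeps a fixed set $\mathcal C\subseteq\Pi$ of candidates. A state is *disputed* if two candidates disagree there. At any other state, their common action is the *consensus* action.

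A *route* is a rule for playing the beginning of an episode. It either stops at a disputed state, in which case we say that it *arrives*, or it fails. The first route $\omega_1$ plays consensus actions until it meets a disputed state.

From the arrival state $s\in S_h$ we run a *probe* of length $\ell$. The probe takes $\ell'=\min\{\ell,H-h+1\}$ uniformly random actions. It then plays consensus actions until it is at a disputed state or the episode ends. In the first case it *escapes*. We record:

- $F$, the indicator of escape;
- $R$, the reward collected during the probe;
- $w_\pi=A^{\ell'}\,\mathbf 1\{\text{the }\ell'\text{ random actions agree with }\pi\}$, for each $\pi\in\mathcal C$.

Given $s$, the means of $w_\pi R$ and $w_\pi(R+F)$ are lower and upper bounds on $V^\pi(s)$. If $\pi$ is optimal, its upper bound must exceed the lower bound of any rival by $\Delta$ wherever the two disagree. We test this on sets $B\subseteq\mathrm{Dis}(\pi,\pi')$:
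$$\widehat{\mathbb E}\Big[\mathbf 1_B\,\big(w_\pi(R+F)-w_{\pi'}R-\Delta\big)\Big]\ \ge\ -4\alpha.\tag{2}$$
Here $\widehat{\mathbb E}$ averages over the current batch of probes, and $\mathbf 1_B$ is evaluated at the starting state of the probe. We write $\hat\nu(B)=\widehat{\mathbb E}[\mathbf 1_B]$.

If $\pi$ and $\pi'$ pass (2) against each other, adding the two inequalities cancels the rewards. One of the two policies must then escape from $B$ with probability about $\Delta$. If such sets cover half of the arrival states, we use these policies to extend the route. Otherwise, the surviving policies nearly agree on a large set of previously disputed states, and the phase ends.

Longer routes arrive less often, so we pair them with shorter probes. Given an integer $d\ge\max\{1,d(\Pi)\}$, set
$$\lambda=\log_A\frac4\Delta,\qquad m=\Big\lceil\sqrt{2H/\lambda}\Big\rceil,\qquad \ell_j=\lceil(m-j+1)\lambda\rceil\quad(j\in[m]),$$
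$$\alpha=\frac{\Delta}{60d},\qquad L=15d\ln|\Pi|+\ln\frac{52dH}\delta,\qquad n_j=\Big\lceil\frac{3A^{\ell_j}L}{\alpha^2}\Big\rceil.$$
Let $\mathcal G$ be the family of sets $E_0\setminus(E_1\cup\dots\cup E_{6d})$. Each $E_i$ is the disagreement set of two policies in $\Pi$, possibly empty, and $E_0$ may also equal $S$.

> **Algorithm 1: `Elim-Esc`**
>
> **input:** $\Pi$, $d$, $\Delta$, confidence $\delta\in(0,1)$. **init:** $\mathcal C\leftarrow\Pi$.
>
> In each phase, form $\omega_1$ from the current $\mathcal C$. Then, for levels $j=1,2,\dots$:
>
> 1. Run $\omega_j$ in successive episodes, with a probe of length $\ell_j$ after each arrival, until $n_j$ probes are collected.
> 2. Let $\mathcal C'$ be the set of $\pi\in\mathcal C$ that satisfy (2) for all $\pi'\in\mathcal C$ and all $B\in\mathcal G$ with $B\subseteq\mathrm{Dis}(\pi,\pi')$.
> 3. Set $G\leftarrow S$. For $k=1,2,\dots$, while some $\pi,\pi'\in\mathcal C'$ have $\hat\nu(G\cap\mathrm{Dis}(\pi,\pi'))\ge\frac1{6d}$:
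>    - set $B_k\leftarrow G\cap\mathrm{Dis}(\pi,\pi')$ and $G\leftarrow G\setminus B_k$;
>    - set $\sigma_k\leftarrow\arg\max_{\sigma\in\{\pi,\pi'\}}\widehat{\mathbb E}[\mathbf 1_{B_k}w_\sigma F]$.
> 4. **Eliminate.** If $\hat\nu(G)>\frac12$, set $\mathcal C\leftarrow\mathcal C'$ and end the phase.
> 5. **Escape.** Otherwise keep $\mathcal C$ and define $\omega_{j+1}$ as follows. Run $\omega_j$. If it arrives in some $B_k$, follow $\sigma_k$ for $\ell_j$ steps, and then play consensus actions until at a disputed state, where $\omega_{j+1}$ arrives. In all other cases $\omega_{j+1}$ fails.

Any steps left after a failed route or a finished probe are played arbitrarily. The algorithm may also act arbitrarily if $\mathcal C'$ is empty or $j$ exceeds $m$. Neither happens on the event used in the analysis.

**Theorem 3 (Fixed-confidence analysis: `Elim-Esc`).** *On any $(\Pi,\Delta)$-instance, with probability at least $1-\delta/2$, Alg. 1 follows $\pi^*$ at every step of all but at most*
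$$T_0=O\Big(\frac{AHd^3\,\big(d\ln|\Pi|+\ln(2dH/\delta)\big)}{\Delta^3}\Big)\cdot\Psi\Big(\frac4\Delta\Big)$$
*episodes of an infinite run. With a stopping rule added, it is $(\varepsilon,\delta)$-PAC with $O(\varepsilon^{-1}T_0\ln(T_0/\delta))$ episodes, for any $\varepsilon\in(0,1)$.*

**Corollary 4 (Exact exponent).** *Fix $A\ge2$, $\Delta_0\in(0,1]$ and $c\ge7$. Consider MDPs with rewards in $[0,1]$ at each step and gap $\Delta_0$. In the worst case over classes with $\dim_E(\Pi)\le H^c$, the number of episodes necessary and sufficient for $(\frac12,\frac12)$-PAC learning is, as $H\to\infty$,*
$$\exp\Big((1+o(1))\sqrt{2H\ln A\,\ln H}\Big).$$

**Remark 3 (Small dimension).** Let $A=2$ and $\Delta=1/H$, with $H$ large. A class with $d(\Pi)\le d$ has at most $2^d$ policies, which can be evaluated one by one. Conversely, Thm. 2 applies with $\lambda=\lfloor\frac13\log_2H\rfloor$ and $m=\lfloor\min\{d,\sqrt{\lambda H}\}/\lambda\rfloor$ whenever $d\ge\lambda$. Together with Thm. 3, this gives a sample complexity of $2^{\Theta(\min\{d,\sqrt{H\log H}\})}$ for every $d$, up to factors polynomial in $d$ and $H$.

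**Proof sketch of Thm. 3.** Call a level *accurate* if
$$\big|\widehat{\mathbb E}[\mathbf 1_BX]-\mathbb E[\mathbf 1_BX]\big|\le\alpha\quad\text{for all }B\in\mathcal G,\ \pi\in\mathcal C,\ X\in\{1,\,w_\pi R,\,w_\pi F\}.\tag{3}$$
The choice of $n_j$ makes every level accurate with high probability. The next lemma shows that both outcomes of an accurate level are useful.

**Lemma 5 (Eliminate or escape).** *Suppose that $\pi^*\in\mathcal C$ and level $j$ is accurate.*

1. *We have $\pi^*\in\mathcal C'$.*
2. *If the level escapes, then $\omega_{j+1}$ arrives with probability at least $\Delta/4$, given that $\omega_j$ arrives.*
3. *If the level eliminates, there is a distribution $\mu$ on the states disputed by $\mathcal C$ such that $\mu(\mathrm{Dis}(\pi,\pi^*))\le\frac1{2d}$ for all $\pi\in\mathcal C'$.*

The eluder dimension limits how often elimination can occur.

**Lemma 6 (Number of phases).** *There are no classes $\Pi\supseteq\mathcal C_1\supseteq\dots\supseteq\mathcal C_{2d+1}\ni\pi^*$ and distributions $\mu_1,\dots,\mu_{2d}$ such that each $\mu_i$ is supported on states disputed by $\mathcal C_i$ and satisfies $\mu_i(\mathrm{Dis}(\pi,\pi^*))\le\frac1{2d}$ for all $\pi\in\mathcal C_{i+1}$.*

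Each escape moves the route at least $\ell_j$ layers forward, and $\ell_1+\dots+\ell_m\ge H$. A phase therefore has at most $m$ levels. Up to polynomial factors, level $j$ costs $(4/\Delta)^{j-1}A^{\ell_j}\approx\Psi(4/\Delta)$ episodes that meet a disputed state. The details are in Appendix B. $\square$

## 5 Conclusion and Perspective

A small policy eluder dimension and an action gap do not make online RL polynomial, but they make it much cheaper than exhaustive exploration. For fixed $A$, a constant per-step gap and polynomial dimension, the logarithm of the minimax sample complexity is $(1+o(1))\sqrt{2H\ln A\ln H}$. The same balance drives both bounds: looking $\ell$ steps ahead costs a factor $A^\ell$, and moving past those steps costs a factor of order $1/\Delta$.

**Future Works.** We have not optimized the polynomial factors, and our bounds do not match in the large-gap range of Rem. 2. Alg. 1 enumerates the policy class, so an implementation through an optimization oracle would be of interest. A further question is which conditions on the dynamics, weaker than determinism, restore a polynomial guarantee.

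---

# Supplementary

We use the Chernoff bounds $\Pr(X\ge2\mathbb EX)\le e^{-\mathbb EX/3}$ and $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ for binomial $X$.

## A Appendix for Sec. 3

### A.1 The hard instances

Throughout the proof of Thm. 1, set
$$p=8\Delta,\qquad\lambda=\log_A\frac1p,\qquad m=\Big\lfloor\sqrt{2H/\lambda}-\frac12-\frac1\lambda\Big\rfloor,\qquad\ell_i=\lceil(m-i+1)\lambda\rceil.$$
Since $\lambda m\ge\sqrt{2H\lambda}-\frac32\lambda-1$,
$$p^{-m}=A^{\lambda m}\ \ge\ \frac{p^{3/2}}A\,\Psi(1/p)\ \ge\ \frac{16\Delta^{3/2}}A\,\Psi\Big(\frac1{8\Delta}\Big).\tag{4}$$
If $m\le0$, then (4) shows that the bound claimed in Thm. 1 is at most $1$, and there is nothing to prove. So assume $m\ge1$. Then
$$\sum_{i=1}^m\ell_i\le\frac{\lambda m(m+1)}2+m\le\frac\lambda2\Big(m+\frac12+\frac1\lambda\Big)^2\le H.$$
Also $\ell_i\le\ell_1\le\lambda m+1\le\sqrt{2H\lambda}$. The assumption on $\Delta$ therefore gives
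$$\Delta\ell_1\le\sqrt{2\cdot10^{-4}/\ln2}\le1/40.\tag{5}$$

**States.** Put $\rho=1/(16H)$, $Z=(10AH)^3$, $M=(AZ)^H$ and $N=M^2$. Divide the first $\sum_i\ell_i$ steps into consecutive blocks of lengths $\ell_1,\dots,\ell_m$.

A *live* state at such a step $h$ is a history $(z_1,a_1,\dots,z_{h-1},a_{h-1},z_h)$ with all $z_t\in[Z]$. The environment draws each new $z_t$ uniformly and independently. There are at most $M$ live states.

Each layer also has a *sink*. From a sink the process stays in sinks and earns nothing, and all policies play $0$ there. (To meet the uniqueness assumption of [12], regard sinks as having this single action.)

**Policies.** Independently for every $\theta\in[N]$ and every live state $s$, draw a uniform symbol $u_\theta(s)\in\mathcal A$. Independently of everything else, declare $s$ *marked* for $\theta$ with probability $\rho$.

We define $\pi_\theta$ by recursion on the layer. A live state is *on track* for $\theta$ if all earlier actions in its block agree with $\pi_\theta$. In particular, the first state of every block is on track. Set
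$$\pi_\theta(s)=\begin{cases}u_\theta(s)&\text{if $s$ is on track or marked for $\theta$,}\\0&\text{otherwise,}\end{cases}$$
and let $\Pi=\{\pi_\theta:\theta\in[N]\}$.

A completed block is *open* for $\theta$ if all its actions agree with $\pi_\theta$. Equivalently, each of its actions equals the symbol $u_\theta$ of the state at which it was taken.

**The MDP $\mathcal M_\theta$.** For a completed block $i$, let $o_i$ be the number of times action $0$ was played in it. Its *credit* $b_i$ is $0$ if it contains a marked state and the action at its last marked state differs from $\pi_\theta$. Otherwise $b_i=1$. Put $b_0=1$.

Within a block, the process moves through live states and earns nothing. After the last action of block $i$:

- If the block is open, the reward is $(1+b_{i-1})/2$ and the process enters the sink.
- Otherwise, a coin with success probability $p$ is tossed.
  - On failure, the reward is $2\Delta o_i/(1-p)$ and the process enters the sink.
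  - On success with $i<m$, the process enters block $i+1$ with no reward.
  - On success with $i=m$, the reward is $(1+b_m)/2$ and the process enters the sink.

Live states record the history, so this defines an MDP. Each episode has at most one nonzero reward, which is at most $1$. By (5) and $p\le1/5$, the reward after a failed coin toss is at most $1/16$.

### A.2 Technical lemmas

**Lemma 7.** *The symbols and marks can be fixed so that the following hold.*

1. *For every $\theta$, live state $s$ and action $a$, at most $2\rho Z$ live successors of $(s,a)$ are marked for $\theta$.*
2. *For every history that completes block $i$, this block is open for at most $2NA^{-\ell_i}$ indices $\theta$.*
3. *$\dim_E(\Pi)=O(A^6H^6\ln^2(AH))$.*

*Proof.* We show that each property fails with probability at most $1/M<1/3$.

(1) We have $\rho Z/3=Z/(48H)\ge5H\ln(AZ)=5\ln M$. There are at most $NMA\le M^4$ choices of $(\theta,s,a)$. The Chernoff bound and a union bound give failure probability at most $M^4M^{-5}$.

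(2) For a fixed history, the number of such indices is binomial with mean $NA^{-\ell_i}\ge M$. There are at most $AM\le M^2$ histories. The failure probability is thus at most $M^2e^{-M/3}\le1/M$.

(3) Put $q=(\rho/A)^2$ and $k=\lceil8q^{-1}\ln M\rceil=O(A^2H^3\ln(AH))$. Suppose that $\dim_E(\Pi)\ge16A^2k^2$. Take a sequence of triples of this length, with a witnessing ordered pair of indices for each triple.

By the definition of $\dim_E$, the triples are distinct and so are the pairs. All states involved are live, and each occurs in fewer than $A^2$ triples. We may therefore keep a subsequence of $16k^2$ triples with distinct states.

Among the corresponding pairs, either $2k$ are mutually disjoint, or $2k$ share an index in the same position. If neither held, a maximal disjoint family would contain fewer than $4k$ indices. Every pair contains one of these indices, and each index would lie in fewer than $4k$ pairs. That would leave fewer than $16k^2$ pairs.

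Keep these $2k$ terms, and consider the first $k$ triples and the last $k$ pairs. None of these pairs separates any of these triples. Let $\mathcal E(\theta,s,a)$ be the event that $s$ is marked for $\theta$ and $u_\theta(s)=a$. This event implies $\pi_\theta(s)=a$ and has probability $\rho/A$. Such events are independent across distinct $(\theta,s)$.

- *Disjoint pairs.* For each of the $k$ triples $(s,a,a')$ and each of the $k$ pairs $(\theta,\theta')$, the event $\mathcal E(\theta,s,a)\cap\mathcal E(\theta',s,a')$ fails.
- *Common first index.* The common policy plays $a$ at each of the $k$ triples $(s,a,a')$, because it belongs to that triple's own witness. Hence $\mathcal E(\theta',s,a')$ fails for each of the $k$ distinct second indices $\theta'$.
- *Common second index.* This case is symmetric to the previous one.

In each case, $k^2$ independent events of probability at least $q$ all fail. There are at most $(MA^2)^k(N^2)^k\le M^{6k}$ choices of triples and pairs. The total probability is at most $3M^{6k}e^{-qk^2}\le3M^{-2k}\le1/M$. $\square$

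Fix such a class from now on. It is known to the learner.

**Lemma 8.** *Each $\mathcal M_\theta$ is a $(\Pi,\Delta)$-instance with optimal policy $\pi_\theta$ and optimal initial value $1$.*

*Proof.* We prove two claims by backward induction on $i$. First, $V^*=(1+b_{i-1})/2$ at the first states of block $i$. Second, at every state $s$ of block $i$, the action $\pi_\theta(s)$ beats every other action by at least $\Delta$.

The expected reward from the end of block $i$ onwards, under optimal later play, is
$$Y=\begin{cases}(1+b_{i-1})/2&\text{if block $i$ is open,}\\4\Delta(1+b_i)+2\Delta o_i&\text{otherwise.}\end{cases}$$
This follows from the induction hypothesis if $i<m$, and from the definition if $i=m$. The first expression is at least $1/2$. By (5), the second is at most $10\Delta\ell_1\le1/4$.

*On-track states.* Following $\pi_\theta$ opens the block with certainty, while any other action makes this impossible. Thus $V^*=(1+b_{i-1})/2$, and the gap is at least $1/4\ge\Delta$.

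*Off-track states.* Let $b(s,a)$ be the credit that the block would receive if $a$ were played at $s$ and no later state of the block were marked. By Lem. 7(1), under any continuation, a later state of the block is marked with probability at most $2\rho H=1/8$. Hence $|\mathbb E\,b_i-b(s,a)|\le1/8$ under any continuation. The count $o_i$ is maximized by playing $0$ at all later steps. It follows that, for some $c(s)$ not depending on $a$,
$$\Big|Q^*(s,a)-\big(c(s)+4\Delta\,b(s,a)+2\Delta\,\mathbf 1\{a=0\}\big)\Big|\le\frac\Delta2.$$

If $s$ is unmarked, then $b(s,a)$ does not depend on $a$. The action $\pi_\theta(s)=0$ then has gap at least $2\Delta-\Delta=\Delta$.

If $s$ is marked, then $b(s,a)=\mathbf 1\{a=\pi_\theta(s)\}$. The action $\pi_\theta(s)$ then has gap at least $4\Delta-2\Delta-\Delta=\Delta$.

This completes the induction. The initial value is $(1+b_0)/2=1$. $\square$

### A.3 Proof of Thm. 1

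Define a reference MDP $\mathcal M_0$ by two changes: no block is ever treated as open, and a successful toss after block $m$ pays $0$. This MDP does not depend on $\theta$, and its returns are at most $1/16$.

Run the learner for $n$ episodes, padding if it stops early. Then run its output policy for one more episode. Call an episode in $\mathcal M_0$ *revealing* for $\theta$ if one of its blocks is open for $\theta$, or if the toss after block $m$ succeeds.

In $\mathcal M_0$, block $i$ is played with probability $p^{i-1}$, whatever the learner does. Let $\theta$ be uniform on $[N]$ and independent of this run. By Lem. 7(2) and $A^{-\ell_i}\le p^{m-i+1}$, each episode is revealing with probability at most
$$\sum_{i=1}^mp^{i-1}\cdot2A^{-\ell_i}+p^m\le(2m+1)p^m.\tag{6}$$

Couple the runs in $\mathcal M_0$ and $\mathcal M_\theta$ by using the same draws $z_t$, coin tosses and learner randomness. The two runs coincide unless some episode is revealing. Averaged over $\theta$, the expected return of the last episode in $\mathcal M_\theta$ is therefore at most
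$$\frac1{16}+(n+1)(2m+1)p^m.$$
By Lem. 8, a $(\frac12,\frac12)$-PAC learner has expected return at least $1/4$ in that episode, for every $\theta$. Since $1\le m\le H$,
$$n+1\ge\frac{3p^{-m}}{16(2m+1)}\ge\frac{p^{-m}}{16H}.$$
Combining this with (4) proves the bound. The dimension estimate is Lem. 7(3). $\square$

### A.4 Proof of Thm. 2

We modify the construction of Sec. A.1 as follows.

- Take $p=2^{-\lambda}\le1/4$ and $\ell_i=(m-i+1)\lambda\le D$.
- Draw each $z_h$ uniformly from $\mathbb F_2^D$. Put $\phi(s)=z_h$ at a live state of layer $h$, and $\phi=0$ at sinks. Let $\pi_\theta(s)=\langle\theta,\phi(s)\rangle$.
- Let $b_i$ be the fraction of actions in block $i$ that agree with $\pi_\theta$, with $b_0=1$.
- Pay nothing after a failed toss.

The features along any sequence in the definition of $d(\Pi)$ are linearly independent, so $d(\Pi)\le D$.

In the induction of Lem. 8, the payoff of a block that is not open becomes $p(1+b_i)/2\le1/4$. The gap at on-track states is still at least $1/4$. At off-track states, a wrong action costs exactly $p/(2\ell_i)\ge\Delta$. So each $\mathcal M_\theta$ is a $(\Pi,\Delta)$-instance with initial value $1$.

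Whatever actions are played in block $i$, the set of $\theta$ for which it is open is either empty or a coset of the subspace orthogonal to its $\ell_i$ features. In $\mathcal M_0$, these features are independent and uniform given that the block is reached. The expected fraction of such $\theta$ is thus at most $2^{-D}+2^{-\ell_i}\le2\cdot2^{-\ell_i}$.

Hence (6) still holds, with $p^m=2^{-D}$. All returns in $\mathcal M_0$ are now zero, so the coupling gives $(n+1)(2m+1)2^{-D}\ge1/4$. The claim follows from $2m+1\le3m$. $\square$

## B Appendix for Sec. 4

In this appendix, $\lambda$, $m$ and $\ell_j$ have the values set in Sec. 4.

### B.1 Complete proof of Thm. 3

Call an episode *active* if $\omega_1$ arrives in it. Every route begins with $\omega_1$. An inactive episode consists of consensus actions only, so it follows $\pi^*$ whenever $\pi^*\in\mathcal C$. We bound the number of active episodes.

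Call a level with index $j$ *good* if it uses at most $\lceil2n_j(4/\Delta)^{j-1}\rceil$ active episodes and, if completed, is accurate. Condition on the history before a level, and suppose that all earlier levels were good.

By Lem. 5, we have $\pi^*\in\mathcal C$, and $\omega_j$ arrives in each active episode with probability at least $(\Delta/4)^{j-1}$. If active episodes have probability zero, the level lasts forever and is good. Otherwise it is completed almost surely, and its probes are i.i.d.

*Number of active episodes.* Among $\lceil2n_j(4/\Delta)^{j-1}\rceil$ active episodes, the expected number of arrivals is at least $2n_j$. Fewer than $n_j$ occur with probability at most $e^{-n_j/4}\le e^{-L}$.

*Accuracy.* Each variable $\mathbf 1_BX$ in (3) lies in $[0,A^{\ell_j}]$ and has mean at most $1$. Its variance is therefore at most $A^{\ell_j}$. By Bernstein's inequality, its empirical mean errs by more than $\alpha$ with probability at most
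$$2\exp\big(-n_j\alpha^2/(3A^{\ell_j})\big)\le2e^{-L}.$$
Since $|\mathcal G|\le2|\Pi|^{12d+2}$, there are at most $6|\Pi|^{15d}$ such variables.

The level thus fails to be good with probability at most $13|\Pi|^{15d}e^{-L}=\delta/(4dH)$. With probability at least $1-\delta/2$, every level among the first $2dH$ of the run is good. We work on this event.

*Number of levels.* The route $\omega_{j+1}$ can arrive only in layers with index at least $1+\ell_1+\dots+\ell_j$. By Lem. 5(2), level $j$ therefore cannot escape if $\ell_1+\dots+\ell_j\ge H$. Each $\ell_j$ is at least $1$, and $\sum_{j\le m}\ell_j\ge\lambda m^2/2\ge H$. So a phase has at most $\min\{m,H\}$ levels.

By Lem. 5(3) and Lem. 6, fewer than $2d$ phases are completed. The run thus has at most $2d$ phases and $2dH$ levels, all of them good. The number of active episodes is at most
$$T_0:=2d\sum_{j\le\min\{m,H\}}\big\lceil2n_j(4/\Delta)^{j-1}\big\rceil.$$
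Using $A^\lambda=4/\Delta$ and $m\le\sqrt{2H/\lambda}+1$, we get
$$A^{\ell_j}(4/\Delta)^{j-1}\le A^{1+\lambda m}\le\frac{4A}\Delta\,\Psi\Big(\frac4\Delta\Big).$$
Since $n_j=O(A^{\ell_j}d^2L/\Delta^2)$, this proves the first statement.

*Stopping rule.* Let $k=\lceil\varepsilon^{-1}\ln(2(T_0+1)/\delta)\rceil$. Stop after $k$ consecutive inactive episodes, or after $(T_0+1)k$ episodes in total, and return any $\hat\pi\in\mathcal C$.

Split the run into attempts, each ending at an active episode or after $k$ inactive ones. On the event above, one of the first $T_0+1$ attempts ends with $k$ inactive episodes.

The set $\mathcal C$ is fixed during an attempt, and so is the probability of an active episode. If this probability exceeds $\varepsilon$, the attempt yields $k$ inactive episodes with probability at most $e^{-\varepsilon k}\le\delta/(2(T_0+1))$.

By a union bound, with probability at least $1-\delta$ we stop with $\pi^*\in\mathcal C$ and with active episodes having probability at most $\varepsilon$. The policies $\hat\pi$ and $\pi^*$ act identically until a disputed state is met, and returns lie in $[0,1]$. Hence $\hat\pi$ is $\varepsilon$-optimal. $\square$

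### B.2 Technical lemmas for Thm. 3

**Proof of Lem. 5.** Let $\nu$ be the law of the arrival state of $\omega_j$, given that it arrives. For $\pi\in\mathcal C$, put
$$v_\pi(s)=\mathbb E[w_\pi R\mid s],\qquad f_\pi(s)=\mathbb E[w_\pi F\mid s].$$
The weight $w_\pi$ is the likelihood ratio between following $\pi$ and acting uniformly during the randomized steps. After these steps, the probe plays only consensus actions, which agree with $\pi$. Thus $v_\pi(s)$ and $f_\pi(s)$ are the expected reward and the escape probability when $\pi$ is followed from $s$ under the probe's stopping rule. The value remaining at an escape lies in $[0,1]$, so
$$v_\pi(s)\le V^\pi(s)\le v_\pi(s)+f_\pi(s).$$

(1) For $\pi'\in\mathcal C$ and $s\in\mathrm{Dis}(\pi^*,\pi')$, the gap condition (1) gives
$$v_{\pi'}(s)\le V^{\pi'}(s)\le Q^*(s,\pi'(s))\le V^*(s)-\Delta\le v_{\pi^*}(s)+f_{\pi^*}(s)-\Delta.$$
For $\pi=\pi^*$, the population version of the left side of (2) is therefore nonnegative. By (3), the empirical version differs from it by at most $(3+\Delta)\alpha\le4\alpha$. Hence $\pi^*\in\mathcal C'$.

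(2) The sets $B_k$ are disjoint and have empirical mass at least $1/(6d)$, so there are at most $6d$ of them. At every point of Step 3, $G$ is the complement of a union of at most $6d$ disagreement sets. Consequently, $G$ and all sets $G\cap\mathrm{Dis}(\pi,\pi')$ belong to $\mathcal G$.

Let $\pi,\pi'\in\mathcal C'$ be the pair that defines $B_k$. Each passes (2) against the other on $B_k$. Adding the two inequalities gives
$$\widehat{\mathbb E}\big[\mathbf 1_{B_k}(w_\pi+w_{\pi'})F\big]\ge2\Delta\,\hat\nu(B_k)-8\alpha.$$
By the choice of $\sigma_k$, by (3), and because $5\alpha=\Delta/(12d)\le\Delta\hat\nu(B_k)/2$,
$$\mathbb E_\nu[\mathbf 1_{B_k}f_{\sigma_k}]\ge\Delta\,\hat\nu(B_k)-5\alpha\ge\frac\Delta2\,\hat\nu(B_k).$$
The conditional arrival probability of $\omega_{j+1}$ is the sum of the left side over $k$. In the escape case, $\sum_k\hat\nu(B_k)=1-\hat\nu(G)\ge1/2$. The sum is thus at least $\Delta/4$.

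(3) In the eliminate case, $\nu(G)>\frac12-\alpha\ge\frac{29}{60}$. Step 3 has terminated and $\pi^*\in\mathcal C'$, so every $\pi\in\mathcal C'$ satisfies
$$\nu\big(G\cap\mathrm{Dis}(\pi,\pi^*)\big)\le\frac1{6d}+\alpha\le\frac{11}{60d}.$$
Take $\mu=\nu(\cdot\mid G)$. Routes arrive only at disputed states, so $\mu$ is supported on them. Finally, $\mu(\mathrm{Dis}(\pi,\pi^*))\le\frac{11}{29d}\le\frac1{2d}$. $\square$

**Proof of Lem. 6.** Suppose that such classes and distributions exist. Draw $s_i\sim\mu_i$ independently for $i\in[2d]$. Since $s_i$ is disputed by $\mathcal C_i$, we can choose $\pi_i\in\mathcal C_i$ with $\pi_i(s_i)\ne\pi^*(s_i)$, as a function of $s_i$ alone.

For $r<i$, the policy $\pi_i$ lies in $\mathcal C_{r+1}$ and is independent of $s_r$. It therefore differs from $\pi^*$ at $s_r$ with probability at most $1/(2d)$.

Let $I$ be the set of indices $i$ for which $\pi_i$ agrees with $\pi^*$ at all of $s_1,\dots,s_{i-1}$. Then
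$$\mathbb E|I|\ge\sum_{i=1}^{2d}\Big(1-\frac{i-1}{2d}\Big)=d+\frac12.$$
But $(s_i,\pi_i)_{i\in I}$, with $\pi_0=\pi^*$, is a sequence as in the definition of $d(\Pi)$. So $|I|\le d$ always, a contradiction. $\square$

**Lemma 9.** *If $d(\Pi)$ is finite, then $|\Pi|\le A^{d(\Pi)}$.*

*Proof.* We use induction on $d(\Pi)$. If $d(\Pi)=0$, all policies coincide. Otherwise, pick a state $s$ at which two policies disagree, and split $\Pi$ according to the action at $s$.

Any defining sequence for one part can be extended by placing $s$ first, with a policy from another part as its witness. Each nonempty part therefore has dimension at most $d(\Pi)-1$, and there are at most $A$ parts. $\square$

### B.3 Proof of Cor. 4

For the upper bound, divide all rewards by $H$ and apply Thm. 3 with $\Delta=\Delta_0/H$, $\varepsilon=1/(2H)$ and $d=\lceil H^c\rceil$. By Lem. 9, every factor other than $\Psi(4H/\Delta_0)$ is polynomial in $H$.

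For the lower bound, put $H'=\lfloor H/\ln H\rfloor$. Take the instances of Thm. 1 with horizon $H-H'$ and gap $\Delta_0/H'$. For large $H$, the hypotheses of that theorem hold and $\dim_E(\Pi)\le H^7$.

An episode of these instances has a single payment $r\in[0,1]$, made on entering the sink. Instead, let the sink record $r$ and pay it at each of the next $H'$ steps. All policies still play $0$ at sinks. This multiplies the values at live states by $H'$, keeps per-step rewards in $[0,1]$, and changes neither the dimension nor the information available to the learner.

The gap is now $\Delta_0$, and a $\frac12$-optimal policy for the new instance is also $\frac12$-optimal for the original one. By Thm. 1, the logarithm of the number of episodes is at least
$$\sqrt{2(H-H')\ln A\,\ln\frac{H'}{8\Delta_0}}-O(\ln H)=(1-o(1))\sqrt{2H\ln A\,\ln H}.\qquad\square$$
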